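# Prediction Time of Decentralized Gradient Methods over Cluster Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized consensus-based gradient (DCG) methods are slow on networks of dense, sparsely linked clusters. Two clusters of $n$ nodes can already require order $n^2$ rounds. We ask how soon a node that does not know the graph can *predict* the limit from its own iterates. For the consensus iteration on $r$ clusters of at most $n$ nodes, with iterates read to precision $\eta$ and target accuracy $\epsilon$, we show that the minimax number of rounds is of order
$$\frac{r\Lambda}{\ln\Lambda}+rn^2\Big(\frac{\eta}{\epsilon}\Big)^{1/(2r-2)},\qquad \Lambda=\ln n+\frac1r\ln\frac1\epsilon .$$
The upper and lower bounds match up to absolute constants over a wide range of $\epsilon$ and $\eta$, and a linear program attains them. Knowing the graph changes only the exponent, from $1/(2r-2)$ to $1/(r-1)$. For DCG on least-squares problems of fixed dimension, conditioning and accuracy, order $r\ln n/\ln\ln n$ exact iterates are necessary and sufficient to predict the minimizer. Earlier guarantees for local prediction on these networks are of order $rn$.

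## I. Introduction

In this paper, we study how early a single node can determine the outcome of a decentralized computation. The nodes run the DCG method, or the consensus iteration underlying it, on a network of $r$ dense clusters with at most $n$ nodes each. One node records its own state and tries to infer the limit. It sends no extra messages and knows neither the graph nor the partition.

Cluster networks have fast dynamics inside the clusters and slow dynamics between them [2]. Dutta, Masrourisaadat and Doan [1] used this separation to argue that the convergence time of DCG is governed by the number of clusters. Their bound contains the cluster sizes, and for the iterates a polynomial dependence on these sizes is unavoidable (Section V). Their decomposition suggests a different question. There are only $r$ slow variables, and every node sees a mixture of them. Does the number of clusters govern the time at which a node *knows* the limit?

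**Main contributions.** We determine this prediction time for the consensus iteration up to absolute constants (Theorem 1). With exact readings and fixed accuracy it is $\Theta(r\ln n/\ln\ln n)$, so the cluster size matters only slightly but cannot be eliminated. With inexact readings there is a second term, which is halved by every $2r-2$ additional bits of precision. If the graph is known, $r-1$ bits have the same effect. We then obtain the order $r\ln n/\ln\ln n$ for DCG on least-squares problems, with a lower bound valid for all step sizes (Theorem 2). For general smooth strongly convex costs, no such early prediction is possible (Proposition 1).

**Technical Approach.** We remove the slow modes with a filter of long stride, and all the fast modes at once with a truncated Carleman determinant [11]. A linear program then competes with this filter without knowing it. The comparison uses the fact that two filters commute, an idea from structure-blind signal recovery [12], [13]. The lower bounds come from two explicit families of networks. In the first, the fast modes hide the slow ones exactly. In the second, information about the graph must make a round trip through all the clusters, which explains the exponent $2r-2$.

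We note that local prediction has a long history. Sundaram and Hadjicostis [3] and Yuan et al. [4] recover the consensus value exactly from one trajectory. Their number of rounds is set by a minimal polynomial, whose degree can be the number of nodes. Heuristics for noisy readings appear in [5]. The closest work is that of O'Clery et al. [6], who observed numerically that a Hankel method predicts the limit of a four-community network in a few steps. Their guarantee is still the full Hankel rank. Theorem 1 proves that early prediction is possible on every network of dense clusters and identifies its limits.

Methods that change the iteration have also been studied. The guarantees for momentum and Chebyshev acceleration [7], [8] are of order $rn$, up to logarithms, on a chain of cliques. Narayanan [9] obtains logarithmic time for two clusters by a special update on a known cut edge. Finally, superlinear convergence under a Frobenius bound is classical for conjugate gradients [10], which use global inner products, and exponents like ours occur in super-resolution [14].

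**Notation 1.** Network vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. For a polynomial $p(z)=\sum_l p_lz^l$, let $\|p\|_1=\sum_l|p_l|$. The symbols $c,n_0,K,K_0,K_1,\dots$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Throughout, $r\ge2$ and $n\ge n_0$.

## II. Problem Formulation

Let $G=(V,E)$ be a connected, undirected, simple graph with $N$ nodes and Laplacian $\mathbf L$. Node $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and $x^\star$ minimizes $\sum_i f_i$. Put
$$D_i=1+\deg i,\qquad \mathbf D=\operatorname{diag}(D_i),\qquad \mathbf A=\mathbf D-\mathbf L,\qquad \mathbf W=\mathbf D^{-1}\mathbf A .$$
We discretize the DCG flow of [1] with time step $1/D_i$ at node $i$:
$$x_i(t+1)=x_i(t)-\frac1{D_i}\Big[\sum_jL_{ij}x_j(t)+\gamma(t)\nabla f_i(x_i(t))\Big].\tag{1}$$
For $d=1$ and $\gamma=0$, this is the equal-neighbor consensus iteration
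$$\mathbf x(t+1)=\mathbf W\mathbf x(t),\qquad x_i(t)\to x_\infty=\frac{\sum_jD_jx_j(0)}{\sum_jD_j}.\tag{2}$$

**Assumption 1.** The set $V$ is partitioned into clusters $C_1,\dots,C_r$ of sizes $N_\alpha\le n$. Every node of $C_\alpha$ is adjacent to all but at most $N_\alpha/3$ of the other nodes of $C_\alpha$, and has at most $N_\alpha$ neighbors outside $C_\alpha$.

We write $\mathcal G(r,n)$ for the class of these graphs. The clusters may have very different sizes. For $i\in C_\alpha$ we have $2N_\alpha/3\le D_i\le2N_\alpha$.

A node $i$ records $x_i(0),\dots,x_i(T)$, each coordinate with an arbitrary error of size at most $\eta\ge0$. A *predictor* is any function of this record and of the parameters $r,n,\epsilon,\eta$. Let $T^\star$ be the least $T$ for which some predictor estimates $x_\infty$ in (2) within $\epsilon$. This must hold for every $G\in\mathcal G(r,n)$, every node, every $\|\mathbf x(0)\|_\infty\le1$ and all reading errors. Define $T^\star_{\rm known}$ in the same way, but let the predictor also depend on $G$ and $i$.

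For optimization we use strongly convex least-squares costs, normalized as follows.

**Assumption 2.** $f_i(x)=\frac12(x-b_i)^TH_i(x-b_i)$, where $\kappa^{-1}I\preceq H_i\preceq I$ and $\|b_i\|\le1$.

**Remark 1.** Our lower bounds concern the information in the trajectories of (1) and (2). They do not apply to different protocols, such as aggregation along a spanning tree.

## III. Dynamics Seen by a Single Node

### A. Fast and slow modes

Following [1], write $\mathbf L=\mathbf L^I+\mathbf L^E$ for the internal and external edges. Given $\mathbf x\in\mathbb R^N$, let the slow variable $y_\alpha$ be its mean on $C_\alpha$, and let $\mathbf e_\alpha=\mathbf x_\alpha-y_\alpha\mathbf 1$ be the fast variable. Let $\widetilde{\mathbf L}^E$ be the Laplacian of the multigraph obtained by contracting each cluster.

The matrix $\mathbf W$ is similar to the symmetric matrix $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Denote its eigenvalues by $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{N-1}\ge-1$.

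**Lemma 1.** Under Assumption 1:

1. $\sum_j\lambda_j^2\le3r/2$.
2. $\lambda_j\le5/6$ for $j\ge r$.
3. $1-\lambda_j\ge j^2/(330\,r^2n^2)$ for $1\le j<r$.

*Proof.* First,
$$\sum_j\lambda_j^2=\sum_{i,j}\frac{A_{ij}}{D_iD_j}\le\frac12\sum_{i,j}A_{ij}\big(D_i^{-2}+D_j^{-2}\big)=\sum_i\frac1{D_i}\le\frac{3r}2 .$$

Second, the Laplacian of $C_\alpha$ is $N_\alpha\mathbf I-\mathbf 1\mathbf 1^T$ minus the Laplacian of its complement. The complement has degrees at most $N_\alpha/3$, so its Laplacian has norm at most $2N_\alpha/3$. Hence $\sum_\alpha N_\alpha\|\mathbf e_\alpha\|^2\le3\mathbf x^T\mathbf L^I\mathbf x$, and
$$\mathbf x^T\mathbf D\mathbf x\le\sum_\alpha2N_\alpha\big(\|\mathbf e_\alpha\|^2+N_\alpha y_\alpha^2\big)\le6\,\mathbf x^T\mathbf L\mathbf x+2n^2\|\mathbf y\|^2.\tag{3}$$
The numbers $1-\lambda_j$ are the generalized eigenvalues of $(\mathbf L,\mathbf D)$. The subspace $\mathbf y=0$ has codimension $r$, so the Courant–Fischer theorem gives part 2.

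Third, across an external edge $\{a,b\}$ the slow variables differ by $(x_a-x_b)-e_a+e_b$. The bound on external degrees gives
$$\mathbf y^T\widetilde{\mathbf L}^E\mathbf y\le3\,\mathbf x^T\mathbf L^E\mathbf x+3\sum_\alpha N_\alpha\|\mathbf e_\alpha\|^2\le9\,\mathbf x^T\mathbf L\mathbf x .$$
A walk around a spanning tree of the contracted graph visits all clusters in $2r-2$ steps and uses each tree edge twice. Cut it into at most $j$ pieces of at most $\ell=\lceil(2r-2)/j\rceil\le3r/j$ steps. Require $y_\alpha=0$ at the start of each piece. On this subspace, which has codimension at most $j$, Cauchy–Schwarz along the pieces gives
$$\|\mathbf y\|^2\le2\ell^2\,\mathbf y^T\widetilde{\mathbf L}^E\mathbf y\le162(r/j)^2\,\mathbf x^T\mathbf L\mathbf x .$$
Substituting into (3) and applying Courant–Fischer gives part 3. ∎

### B. The predictor

Let $\tilde\xi(0),\dots,\tilde\xi(4m)$ be a scalar record and let $\theta>0$. Over $\omega\in\mathbb R$ and real polynomials $p$ with $\deg p\le2m$ and $p(1)=1$, the node minimizes
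$$J(p,\omega)=\max_{0\le t\le2m}\Big|\sum_{l=0}^{2m}p_l\,\tilde\xi(t+l)-\omega\Big|+\theta\|p\|_1.\tag{4}$$
It outputs the value $\hat\omega$ of any minimizer $(\hat p,\hat\omega)$. In other words, it looks for an affine combination of shifts of its record that is nearly constant and has small coefficients. This is a linear program with $O(m)$ variables and constraints.

## IV. Main Results

We begin with four lemmas, whose proofs are in the Appendix. The first two give the upper bounds.

**Lemma 2.** Let $\lambda_j\in[-1,1)$ be finitely many numbers with $\sum_j\lambda_j^2\le\rho$, where $\rho\ge1$. For an integer $m\ge9\rho$, put
$$B=4e^{5\rho}\prod_{j:\,\lambda_j>5/6}2\Big(1+\frac{3\rho}{m(1-\lambda_j)}\Big).\tag{5}$$
There is a real polynomial $p$ of degree at most $2m$ such that $p(1)=1$, $\|p\|_1\le B$, and $|p(\lambda_j)|\le B(e\rho/m)^{m/2}$ for all $j$.

**Lemma 3.** In the setting of Lemma 2, let $\xi(t)=\xi_\infty+\sum_ja_j\lambda_j^t$ with $\sum_j|a_j|\le\Gamma$. Suppose that $|\tilde\xi(t)-\xi(t)|\le\eta$ and $\theta\ge\eta+\Gamma(e\rho/m)^{m/2}$. Then
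$$\Big|\sum_lp_l\tilde\xi(l)-\xi_\infty\Big|\le\theta B,\qquad|\hat\omega-\xi_\infty|\le2\theta B^2 .$$

The next two lemmas give the lower bounds. Recall that $\Lambda=\ln n+r^{-1}\ln(1/\epsilon)$.

**Lemma 4.** Let $e^{-r\sqrt n}\le\epsilon\le1/25$. There are a regular graph in $\mathcal G(r,n)$ with at most two external links per node, a node $o$, and a vector $\mathbf b$ with $\|\mathbf b\|_\infty\le1$ and mean greater than $\epsilon$, such that
$$[\mathbf W^t\mathbf b]_o=0\qquad\text{for }0\le t<\frac{r\Lambda}{1600\ln\Lambda}.$$

**Lemma 5.** Let $0<a\le1$ and $k=2r-2$. There are two instances of (2), with graphs in $\mathcal G(r,n)$ and initial values in $[0,a]$, whose consensus values differ by at least $a/(40r^2)$. At some node $i$, their trajectories satisfy
$$\max_{t\le T}|x_i(t)-x_i'(t)|\le a\Big(\frac{9T}{kn^2}\Big)^k\qquad\text{for every }T.$$
The same statement holds with $k=r-1$ for two instances on the same graph.

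We now state the main result.

**Theorem 1.** There is an absolute constant $c>0$ such that, for $e^{-r\sqrt n}\le\epsilon\le c/r^2$ and $0\le\eta\le c^r\epsilon$,
$$T^\star\asymp\frac{r\Lambda}{\ln\Lambda}+rn^2\Big(\frac\eta\epsilon\Big)^{\frac1{2r-2}},\qquad T^\star_{\rm known}\asymp\frac{r\Lambda}{\ln\Lambda}+rn^2\Big(\frac\eta\epsilon\Big)^{\frac1{r-1}}.\tag{6}$$
The predictor (4) attains the first bound. When $\eta=0$, both statements hold for all $e^{-r\sqrt n}\le\epsilon\le1/25$.

**Remark 2.** At $\eta=c^r\epsilon$, the prediction time is of order $rn^2$. It reaches its floor by $\eta=\epsilon n^{-4(r-1)}$, so $O(r\ln n)$ bits beyond the target accuracy suffice. The floor is of order $r\ln n/\ln\ln n$ for all admissible $\epsilon\ge n^{-r}$. For two clusters, the second term in (6) is of order $n^2\sqrt{\eta/\epsilon}$ without the graph and $n^2\eta/\epsilon$ with it.

*Proof.* Let $k=2r-2$ for $T^\star$ and $k=r-1$ for $T^\star_{\rm known}$. Put $\zeta=(\eta/\epsilon)^{1/k}$.

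*Upper bounds.* The spectral theorem for $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ and Cauchy–Schwarz give
$$x_i(t)=x_\infty+\sum_{j\ge1}a_j\lambda_j^t,\qquad\sum_j|a_j|\le\|\mathbf D^{1/2}\mathbf x(0)\|\le n\sqrt{2r}=:\Gamma .$$
Take $\rho=3r/2$. By Lemma 1 and the inequality $\prod_{j=1}^{r-1}(r/j)\le e^r$,
$$B\le4e^{15r/2}\,2^{r-1}e^{2r}\Big(1+\frac{1485\,rn^2}m\Big)^{r-1}\le\Big[K_0\Big(1+\frac{rn^2}m\Big)\Big]^{r-1}.$$
Apply Lemma 3 with $\theta=\eta+\Gamma(e\rho/m)^{m/2}$, using the filter $p$ if the graph is known and (4) otherwise. The error is at most
$$2\epsilon\Big[K_0\zeta\Big(1+\frac{rn^2}m\Big)\Big]^k+n^{K_1r}\Big(\frac{e\rho}m\Big)^{m/2}.\tag{7}$$
We have $\zeta\le\sqrt c\le1/(8K_0)$ for small $c$. Hence the first term is at most $\epsilon/2$ when $m\ge8K_0rn^2\zeta$.

Since $\ln\Lambda\le\sqrt\Lambda$, for every $K\ge9$ we have
$$m\ge\frac{K\rho\Lambda}{\ln\Lambda}\quad\Longrightarrow\quad m\ge9\rho\ \text{ and }\ \Big(\frac{e\rho}m\Big)^{m/2}\le\Lambda^{-m/4}\le e^{-K\rho\Lambda/4}.\tag{8}$$
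As $e^{-r\Lambda}=\epsilon n^{-r}$, a large absolute $K$ makes the second term of (7) at most $\epsilon/2$. Taking $T=4m$ proves the upper bounds.

*Lower bounds.* In Lemma 4, the initial vectors $\mathbf b$ and $-\mathbf b$ give the same record at $o$. The graph is regular, so their consensus values are their means, which are more than $2\epsilon$ apart. Thus both times are at least $r\Lambda/(1600\ln\Lambda)$, even for $\eta=0$.

Next, apply Lemma 5 with $a=100r^2\epsilon$, which is at most $1$ for small $c$. The consensus values are again more than $2\epsilon$ apart. If $a(9T/(kn^2))^k\le\eta$, one record is compatible with both instances. A successful predictor therefore needs
$$T\ge\frac{kn^2\zeta}{9\,(100r^2)^{1/k}}\ge\frac{rn^2\zeta}{7200},$$
where we used $k\ge r/2$ and $(100r^2)^{1/k}\le400$. The larger of the two lower bounds is at least half their sum. ∎

**Remark 3.** The predictor also works with other weights and sparse clusters. Suppose a symmetric stochastic matrix has eigenvalues $1>\lambda_1\ge\dots\ge\lambda_{r-1}>0$ and all its others have modulus at most $1-\sigma$. For $m\ge r$, take $q(z)=z^m$ and $\tau=\lfloor m/r\rfloor$ in the proof of Lemma 2. The proof of Lemma 3 then gives error at most $2\theta B^2$, with
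$$\theta=\eta+\sqrt N(1-\sigma)^m,\qquad B=\prod_{j=1}^{r-1}2\Big(1+\frac{2r}{m(1-\lambda_j)}\Big).$$

We next turn to optimization. Let $\Lambda_\kappa=\ln n+r^{-1}\ln(\kappa/\epsilon)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $0<\epsilon\le1$, and run (1) from $\mathbf x(0)=0$.

(a) Take the constant step size $\gamma=\epsilon^2/(4(rn\kappa)^3)$, and suppose that $\eta\le e^{-K_2rd\Lambda_\kappa}$. By applying (4) to each coordinate, every node obtains $x^\star$ within distance $\epsilon$ after $O(rd\Lambda_\kappa/\ln\Lambda_\kappa)$ rounds.

(b) Let $d=\kappa=1$ and $e^{-r\sqrt n}\le\epsilon\le1/25$. For every step-size sequence, every predictor needs $\Omega(r\Lambda/\ln\Lambda)$ rounds in the worst case. This holds even with exact readings and a known graph.

**Remark 4.** The two parts match for fixed $d$ and $\kappa$. We do not claim that the factor $d$ is necessary. Part (a) uses a constant step size in place of the diminishing one in [1]. A very small step delays convergence greatly, but it affects the prediction time only through its logarithm.

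*Proof.* (a) Extend $\mathbf L,\mathbf D,\mathbf A$ to $\mathbb R^{Nd}$ by tensoring with $I_d$, and let $\mathbf H=\operatorname{diag}(H_i)$. Let $\mathbf x_\gamma$ be the fixed point of (1), and put $\mathbf w=\mathbf x_\gamma-\mathbf 1\otimes x^\star$ and $g_i=\nabla f_i(x^\star)$. Then $\|x^\star\|\le\kappa$, $\|g_i\|\le2\kappa$, $\sum_ig_i=0$, and $(\mathbf L+\gamma\mathbf H)\mathbf w=-\gamma\mathbf g$.

The algebraic connectivity of a connected graph is at least $N^{-2}$. Therefore
$$\mathbf w^T\mathbf L\mathbf w+\frac\gamma\kappa\|\mathbf w\|^2\le\gamma N\|\mathbf g\|\sqrt{\mathbf w^T\mathbf L\mathbf w}\le\mathbf w^T\mathbf L\mathbf w+\gamma^2N^3\kappa^2 .$$
Since $N\le rn$, this gives $\|\mathbf w\|\le\epsilon/2$.

It remains to predict $\mathbf x_\gamma$. We have
$$\mathbf x(t)=\mathbf x_\gamma-\mathbf D^{-1/2}\mathbf Q^t\mathbf D^{1/2}\mathbf x_\gamma,\qquad\mathbf Q=\mathbf D^{-1/2}(\mathbf A-\gamma\mathbf H)\mathbf D^{-1/2}.$$
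Subtracting $\gamma\mathbf H$ decreases the Frobenius norm of each diagonal block and leaves the other blocks unchanged. By Lemma 1, the squared eigenvalues of $\mathbf Q$ thus sum to at most $\rho=3rd/2$. Moreover, $\mathbf D+\mathbf A\succeq2\mathbf I$ and $D_i\le2n$, so
$$-\mathbf I\preceq\mathbf Q\preceq\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}-\frac\gamma{2n\kappa}\mathbf I .$$
List the eigenvalues of $\mathbf Q$ in decreasing order, in groups of $d$ numbered from $0$. Group $0$ lies at or below $1-\gamma/(2n\kappa)$, and group $j$ lies below $\lambda_j$. Lemma 1 and (5) give
$$B\le4e^{5\rho}\Big[2\Big(1+\frac{2n\kappa}\gamma\Big)\,e^{2r}(662n^2)^{r-1}\Big]^d\le e^{K_3rd\Lambda_\kappa}.$$
For each coordinate we can take $\Gamma=\sqrt{2n}\,(\kappa\sqrt{rn}+1)\le e^{K_3rd\Lambda_\kappa}$.

Set $\theta=2e^{-K_2rd\Lambda_\kappa}$, with $K_2$ large enough that $2\theta B^2\le\epsilon/(2\sqrt d)$. By (8) with $\Lambda_\kappa$ in place of $\Lambda$, the hypothesis of Lemma 3 holds for some $m=O(rd\Lambda_\kappa/\ln\Lambda_\kappa)$. Each node then finds its block of $\mathbf x_\gamma$ within $\epsilon/2$.

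(b) Take the graph of Lemma 4, where all $D_i$ have a common value $\Delta$, and let $f_i(x)=\frac12(x\mp b_i)^2$. Then
$$\mathbf x(t+1)=\Big(\mathbf W-\frac{\gamma(t)}\Delta\mathbf I\Big)\mathbf x(t)\pm\frac{\gamma(t)}\Delta\mathbf b .$$
Hence $\mathbf x(t)$ is a linear combination of the vectors $\mathbf W^l\mathbf b$ with $l<t$. For both signs, node $o$ records only zeros during the period in Lemma 4. The two minimizers are more than $2\epsilon$ apart. ∎

## V. A Two-Cluster Example

The following example separates prediction from convergence. It also shows that Theorem 2(a) does not extend to all smooth strongly convex costs.

**Proposition 1.** Join two cliques $C_1,C_2$ of size $n\ge8$ by one edge. Run (1) from zero with any step sizes in $[0,1]$, for at most $n^2/8$ rounds.

(a) If $f_i=\frac12x^2$ on $C_1$ and $f_i=\frac12(x-1)^2$ on $C_2$, then all iterates in $C_1$, and their time averages, are at least $1/4$ away from $x^\star$.

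(b) Over $1$-smooth, $\frac12$-strongly convex costs, no predictor guarantees an error below $1/24$, even from the exact trajectories of all nodes.

*Proof.* In (a), each update is a convex combination of states and of $0$ or $1$, so all states stay in $[0,1]$. Sum (1) over $C_1$ with weights $D_i$. The internal edges cancel, so $\sum_{i\in C_1}D_ix_i(t)$ grows by at most $1$ per round. Hence $\sum_{i\in C_1}x_i(t)\le t/n$, and for $i\in C_1$,
$$x_i(t+1)\le\frac t{n^2}+\frac1n\le\frac14,\qquad\text{whereas }x^\star=\frac12 .$$
For (b), replace the costs on $C_1$ by $\frac12x^2-\frac14\max(x-\frac14,0)^2$. No trajectory changes during this period, but the minimizer moves to $7/12$. ∎

On the instance in (a), at fixed accuracy, the iterates need $\Omega(n^2)$ rounds to approach $x^\star$. With the step size of Theorem 2, each node can compute $x^\star$ after $O(\ln n/\ln\ln n)$ rounds.

## References

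[1] A. Dutta, N. Masrourisaadat and T. T. Doan, "Convergence rates of decentralized gradient methods over cluster networks," arXiv:2110.06992, 2021.

[2] J. H. Chow and P. V. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Automatic Control*, 1985.

[3] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *American Control Conference*, 2007.

[4] Y. Yuan, G.-B. Stan, L. Shi, M. Barahona and J. Gonçalves, "Decentralised minimum-time consensus," *Automatica*, vol. 49, pp. 1227–1235, 2013.

[5] Y. Yuan, G.-B. Stan, L. Shi, M. Barahona and J. Gonçalves, "Minimal-time uncertain output final value of unknown DT-LTI systems with application to the decentralised network consensus problem," *MTNS*, 2010.

[6] N. O'Clery, Y. Yuan, G.-B. Stan and M. Barahona, "Global network prediction from local node dynamics," arXiv:1809.00409, 2018.

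[7] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[9] H. Narayanan, "Distributed averaging in the presence of a sparse cut," arXiv:0803.3642, 2008.

[10] R. Winther, "Some superlinear convergence results for the conjugate gradient method," *SIAM J. Numerical Analysis*, 1980.

[11] B. Simon, "Notes on infinite determinants of Hilbert space operators," *Advances in Mathematics*, 1977.

[12] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Applied and Computational Harmonic Analysis*, 2009.

[13] D. Ostrovsky, Z. Harchaoui, A. Juditsky and A. Nemirovski, "Structure-blind signal recovery," arXiv:1607.05712, 2016.

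[14] D. Batenkov, G. Goldman and Y. Yomdin, "Super-resolution of near-colliding point sources," *Information and Inference*, 2021.

## Appendix

### A. Proof of Lemma 2

Let $S=\{j:\lambda_j>5/6\}$, so that $|S|\le2\rho$. For the remaining modes, define
$$\Phi(w)=\prod_{j\notin S}(1-\lambda_jw)e^{\lambda_jw}=\sum_{l\ge0}\phi_lw^l,\qquad q(z)=\sum_{l=0}^m\phi_lz^{m-l}.$$
For complex $u$, we have $|1-u|^2\le e^{-2\operatorname{Re}u+|u|^2}$ and $|e^u|\le e^{(1+|u|^2)/2}$. Hence, for $j\notin S$,
$$|\Phi(w)|\le e^{\rho|w|^2/2},\qquad\Big|\frac{\Phi(w)}{1-\lambda_jw}\Big|\le\sqrt e\,e^{\rho|w|^2/2}.$$

First, $q(\lambda_j)$ is the coefficient of $w^m$ in the entire function $\Phi(w)/(1-\lambda_jw)$. Cauchy's estimate on $|w|=\sqrt{m/\rho}$ gives
$$|q(\lambda_j)|\le\sqrt e\,(e\rho/m)^{m/2}\qquad(j\notin S).\tag{9}$$

Second, Cauchy's estimate on $|w|=2$ gives $|\phi_l|\le e^{2\rho}2^{-l}$, so $\|q\|_1\le2e^{2\rho}$. For $\lambda\le5/6$,
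$$\ln(1-\lambda)+\lambda=-\lambda^2\int_0^1\frac{u\,du}{1-\lambda u}\ge-3\lambda^2 .$$
Thus $\Phi(1)\ge e^{-3\rho}$. Since $m\ge9\rho$,
$$q(1)\ge e^{-3\rho}-e^{2\rho}2^{-m}\ge\tfrac12e^{-3\rho}.\tag{10}$$

Finally, let $\tau=\lfloor m/(2\rho)\rfloor\ge m/(3\rho)$ and
$$p(z)=\frac{q(z)}{q(1)}\prod_{j\in S}\frac{z^\tau-\lambda_j^\tau}{1-\lambda_j^\tau}.$$
This polynomial has degree at most $2m$, equals $1$ at $1$, and vanishes at $\lambda_j$ for $j\in S$. The factor indexed by $j$ has coefficient norm at most
$$\frac2{1-e^{-\tau(1-\lambda_j)}}\le2\Big(1+\frac1{\tau(1-\lambda_j)}\Big).$$
The coefficient norm is submultiplicative and bounds the modulus on $[-1,1]$. Together with (9) and (10), this proves both estimates. ∎

### B. Proof of Lemma 3

Let $p$ be the polynomial of Lemma 2. Since $\sum_lp_l\xi(t+l)=\xi_\infty+\sum_ja_j\lambda_j^tp(\lambda_j)$,
$$\Big|\sum_lp_l\tilde\xi(t+l)-\xi_\infty\Big|\le\theta B\qquad(0\le t\le2m).\tag{11}$$
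The case $t=0$ is the first claim. It also follows that $J(\hat p,\hat\omega)\le J(p,\xi_\infty)\le2\theta B$.

Let $\hat R$ be the maximum in (4) at $(\hat p,\hat\omega)$, and put
$$\Sigma=\sum_{t,l=0}^{2m}p_t\,\hat p_l\,\tilde\xi(t+l).$$
Summing first over $l$ and using $p(1)=1$ gives $|\Sigma-\hat\omega|\le B\hat R$. Summing first over $t$ and using (11) and $\hat p(1)=1$ gives $|\Sigma-\xi_\infty|\le\theta B\|\hat p\|_1$. Therefore
$$|\hat\omega-\xi_\infty|\le B\,J(\hat p,\hat\omega)\le2\theta B^2.\qquad∎$$

### C. Proof of Lemma 4

*The graph.* Let $h$ be the largest odd integer with $4h\le n$. The nodes are the pairs $(v,\alpha)\in\mathbb Z_{4h}\times\mathbb Z_r$, where $\alpha$ labels the cluster. Within a cluster, join nodes at cyclic distance at most $(3h-1)/2$. Also join $(v,\alpha)$ to $(v,\alpha\pm1)$.

Each node misses $h$ nodes of its cluster. It has $\delta$ external neighbors, where $\delta=1$ for $r=2$ and $\delta=2$ otherwise. The graph is in $\mathcal G(r,n)$, and every $D_i$ equals $\Delta=3h+\delta$. Let $o=(0,0)$ and
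$$R=\lceil r/4\rceil,\qquad s=\lceil r/8\rceil,\qquad M=\Big\lfloor\frac\Lambda{100\ln\Lambda}\Big\rfloor .$$
Then $R\ge2s-1$. Also $\Lambda\le2\sqrt n$, which gives $M\le\sqrt h/11$.

*A slow signal.* Let $\mathbf u$ be the indicator of the clusters at cyclic distance at least $R$ from cluster $0$. Its mean is $(r-2R+1)/r\ge1/4$. Vectors that are constant on clusters form an invariant subspace, on which $\mathbf W-\mathbf I=-\mathbf L^E/\Delta$. Hence
$$[(\mathbf W-\mathbf I)^t\mathbf u]_o=0\quad(t<R),\qquad\big|[(\mathbf W-\mathbf I)^t\mathbf u]_o\big|\le(4/\Delta)^t\quad(t\ge0).\tag{12}$$
If $M=0$, the period in the lemma is shorter than $R$, and $\mathbf b=\mathbf u$ works. Assume from now on that $M\ge1$.

*Fast modes.* For $1\le j\le M$ and $0\le l<s$, put $\varphi_j=\pi(4j-1)/(2h)$. The vector $\cos(2\varphi_jv)\cos(2\pi l\alpha/r)$ is an eigenvector of $\mathbf W$. By the formula for the Dirichlet kernel and the identity $\sin(3h\varphi_j)=1$, its eigenvalue is
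$$\nu_{j,l}=\frac1\Delta\Big(\frac1{\sin\varphi_j}+\delta\cos\frac{2\pi l}r\Big)\in(0,1).$$
This eigenvector has mean zero, is bounded by $1$, and equals $1$ at $o$.

We need these $Ms$ eigenvalues to be well separated. Since $\varphi_j\le2\pi M/h\le\pi/3$, the mean value theorem shows that consecutive values of $1/\sin\varphi_j$ differ by at least $h/(4\pi M^2)\ge4$. The cosine terms lie in $(0,2]$, and $\Delta\le4h$. Thus
$$|\nu_{j,l}-\nu_{j',l'}|\ge\frac h{8\pi M^2\Delta}\ge(11M)^{-2}\qquad(j\ne j').$$
For $a,b\in[0,\pi]$ we have $|\cos a-\cos b|\ge2(a-b)^2/\pi^2$. With $r\le8s$, this gives
$$|\nu_{j,l}-\nu_{j,l'}|\ge\frac{(l-l')^2}{8s^2\Delta}.$$
Moreover, $l!\,(s-1-l)!\ge2^{1-s}(s-1)!\ge2^{1-s}e^{-s}s^{s-1}$. It follows that each of the eigenvalues $\nu$ satisfies
$$\prod_{\nu'\ne\nu}|\nu-\nu'|\ge240^{-s}\,\Delta^{1-s}\,(11M)^{-2Ms}.\tag{13}$$

*Cancellation.* Let $\mathbf v_\nu$ be the eigenvector above for $\nu$, and define
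$$\ell_\nu(z)=\prod_{\nu'\ne\nu}\frac{z-\nu'}{\nu-\nu'},\qquad a_\nu=[\ell_\nu(\mathbf W)\mathbf u]_o,\qquad\mathbf u'=\mathbf u-\sum_\nu a_\nu\mathbf v_\nu .$$
For $t<Ms$, Lagrange interpolation gives $z^t=\sum_\nu\nu^t\ell_\nu(z)$, and hence $[\mathbf W^t\mathbf u']_o=0$. The mean of $\mathbf u'$ equals that of $\mathbf u$.

Expand the numerator of $\ell_\nu$ in powers of $z-1$. The absolute values of its coefficients sum to at most $2^{Ms}$. By (12), (13), $R\ge2s-1$ and $Ms\le(2M)^s$,
$$\sum_\nu|a_\nu|\le Ms\,2^{Ms}\Big(\frac4\Delta\Big)^{2s-1}240^s\,\Delta^{s-1}(11M)^{2Ms}\le\Big[\frac{(125M)^{3M}}\Delta\Big]^s .$$
Our choice of $M$ gives $(125M)^{3M}\le e^{\Lambda/2}=\sqrt n\,\epsilon^{-1/(2r)}$. Since $\Delta\ge\sqrt n$ and $s\le r$, the sum is at most $\epsilon^{-1/2}$.

Set $\mathbf b=\mathbf u'/(1+\epsilon^{-1/2})$. Then $\|\mathbf b\|_\infty\le1$. The mean of $\mathbf b$ is at least $1/(4+4\epsilon^{-1/2})$, which exceeds $\epsilon$ for $\epsilon\le1/25$. Finally, $Ms\ge r\Lambda/(1600\ln\Lambda)$. ∎

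### D. Proof of Lemma 5

Let $G$ be a chain of $r$ cliques of size $n$, with one bridge between consecutive cliques and all bridge endpoints distinct. Let $i\in C_1$ be a node that is not an endpoint, and let $w$ be the endpoint in $C_r$. Obtain $G'$ by deleting all edges among some $\lfloor n/3\rfloor$ nodes of $C_r\setminus\{w\}$. Both graphs are in $\mathcal G(r,n)$.

In either graph, $x_i(t)$ is the expected initial value at the position reached after $t$ steps by the walk with transition matrix $\mathbf W$, started at $i$. Call two consecutive steps a *passage* if the first stays in a cluster and the second crosses a bridge.

A cluster has at most two endpoints. So, from any node, the next two steps form a passage with probability at most $2\cdot\frac3{2n}\cdot\frac1n=3/n^2$. Distinct passages use disjoint steps. The Markov property and a union bound give
$$\Pr(\text{at least }k\text{ passages by time }T)\le\binom Tk\Big(\frac3{n^2}\Big)^k\le\Big(\frac{9T}{kn^2}\Big)^k.\tag{14}$$
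If a walk starts away from all endpoints, its first crossing of any bridge completes a passage, because the bridges are disjoint.

First, use the initial vector $a\mathbf 1_{C_1}$ on both graphs. Paths that avoid $C_r\setminus\{w\}$ have the same probability in $G$ and $G'$. Any other path that ends in $C_1$ makes at least $r-1$ passages on the way out and $r-1$ on the way back. Thus (14) with $k=2r-2$ bounds the difference of the trajectories.

The sum of the $D_j$ over $C_1$ is $n^2+1$ in both graphs. The sums over all nodes are at most $2rn^2$ and differ by at least $n^2/10$. By (2), the consensus values differ by at least
$$a\,\frac{n^2\cdot n^2/10}{(2rn^2)^2}=\frac a{40r^2}.$$

Second, use the initial vectors $0$ and $a\mathbf 1_{C_r}$ on $G$. Their consensus values differ by at least $a/(2r)$. A walk from $i$ needs $r-1$ passages to reach $C_r$, so (14) applies with $k=r-1$. ∎
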